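\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Online-to-Batch Conversion for Dependent Data \\ Without Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Agarwal and Duchi that, on
  mixing data, the excess risk of a stable online algorithm is
  controlled with high probability by its regret. Earlier proofs divide
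  the sample into interleaved subsequences and establish martingale
  concentration along each one. We instead take a single expectation,
  conditional on the event that the bound fails, and estimate it with
  Pinsker's inequality and a telescoping sum. The argument treats
  $\phi$- and $\beta$-mixing together, and changing one inequality gives
  the fast rates for strongly convex risks. In all four cases we obtain
  the original guarantee, under the original assumptions, with smaller
  constants.
\end{abstract}

\section{Introduction}

A regret bound describes how an algorithm performed on the examples it
has seen. What does it say about examples the algorithm has not seen?
For independent samples and convex losses, Cesa-Bianchi et
al.~\cite{CCG} proved that the averaged iterate has excess risk at most
the average regret plus a deviation of order $n^{-1/2}$. Agarwal and
Duchi~\cite{AD} extended this to mixing processes, for algorithms whose
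iterates move slowly. In notation recalled below, their main
result~\cite[Theorem~2]{AD} states that with probability at least
$1-\delta$, for any lag $\tau \ge 1$ and comparator $w^*$,
\begin{equation}
  \label{eqn:original}
  f(\widehat w_n) - f(w^*) \le \frac{\regret_n}{n}
  + \frac{(\tau-1)G}{n}\bigg(\sum_{t=1}^n \kappa(t) + 2R\bigg)
  + 2GR\sqrt{\frac{2\tau}{n}\log\frac{\tau}{\delta}} + GR\,\phi(\tau).
\end{equation}

Their proof, which builds on Duchi et al.~\cite{DAJJ}, scores each
iterate on a sample taken $\tau$ steps after the last one it depends on.
Stability relates these scores to the regret, and mixing relates their
conditional means to the risk. The difficulty is that the centered
scores are not martingale differences. The standard remedy is blocking.
One splits time into residue classes modulo $\tau$, gives each class its
own filtration, applies the Hoeffding--Azuma inequality in each class,
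and recombines the classes by a union bound. Chatterjee et
al.~\cite{CMS} use the same near-martingale decomposition. The union
bound can be replaced by an average of moment generating functions, as
in Hoeffding's treatment of $m$-dependent sums~\cite[Section~5]{Hoeffding},
and Ab\'el\`es et al.~\cite{ACN} obtain the sharper deviation
$\sqrt{2\tau\log(1/\delta)/n}$ from blocking and Hoeffding's lemma.
Their concentration argument, joined to the stability step of~\cite{AD},
is the shortest previous route to~\eqref{eqn:original} that we know.

In this paper, we prove~\eqref{eqn:original} without splitting the
sample and without any martingale concentration inequality. We condition
on an arbitrary event $A$ and measure the bias this causes in each score.
The bias is controlled by the information about $A$ revealed during a
window of $\tau$ steps. The total information is at most
$\log(1/\P(A))$, and each step lies in at most $\tau$ windows, so only a
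very unlikely event can bias the sum by much. This one computation
replaces the partition, the subsampled filtrations, the induction on
exponential moments along each class, the recombination, and the choice
of a Chernoff parameter. It also yields the three companion
results~\cite[Theorems~3--5]{AD}, for $\beta$-mixing and for strongly
convex risks. The strongly convex ones originally required Kakade and
Tewari's refinement~\cite{KT} of Freedman's inequality.

Our technique has two sources. Bounding the probability of an event
through the relative entropy of the conditioned law goes back to
Csisz\'ar~\cite{Csiszar} and, in combination with Pinsker's inequality,
to Marton~\cite{Marton86}; Balsubramani~\cite{Balsubramani} gives a
recent account of this viewpoint for martingales. Summing Pinsker's
inequality over the consecutive increments of a nonnegative martingale,
so that the entropies telescope, is an argument of
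Neyman~\cite[Section~4.1]{Neyman}. What we add is the observation that
this sum telescopes equally well over overlapping windows, which makes
blocking unnecessary. In contrast to the extensions of Marton's method to
dependent processes~\cite{Marton96,Samson}, we construct no coupling, and
our entropy computation makes no assumption on the process.

\section{Setting, Assumptions, and Notation}
\label{sec:setup}

We work in the setting of~\cite{AD}. Samples $x_1, x_2, \ldots$ take
values in a space $\X$ and generate the $\sigma$-fields
$\F_t = \sigma(x_1,\ldots,x_t)$, with $\F_0$ trivial. In round $t$ the
algorithm plays an $\F_{t-1}$-measurable point $w(t) \in \W$ and incurs
the loss $F(w(t);x_t)$. Given a limiting distribution $\Pi$ on $\X$, the
risk and the output of the algorithm are
\[
  f(w) = \int F(w;x)\,d\Pi(x)
  \qquad\text{and}\qquad
  \widehat w_n = \frac1n\sum_{t=1}^n w(t).
\]
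We write $P^t_{[s]}$ for the conditional law of $x_t$ given $\F_s$. These
laws and $\Pi$ are dominated by a measure $\mu$. Dependence is measured
in the total variation distance $\dtv(P,Q) = \sup_C |P(C)-Q(C)|$.

\begin{definition}[Weak mixing coefficients]
  \label{def:mixing}
  Let $d_t(k) = 2\dtv(P^{t+k}_{[t]},\Pi)$. Then\footnote{In~\cite{AD},
    $\phi$ is written as a supremum over conditioning events and used in
    the almost sure form given here. Appendix~\ref{sec:technical} checks
    that our results hold with either form.}
  \[
    \beta(k) = \sup_{t\ge0}\, \E[d_t(k)]
    \qquad\text{and}\qquad
    \phi(k) = \sup_{t\ge0}\, \operatorname{ess\,sup} d_t(k).
  \]
\end{definition}

The assumptions are those of~\cite{AD}, except that $\kappa$ need not be
monotone. The second is used only in Section~\ref{sec:strong}.

\begin{assumption}[Boundedness]
  \label{ass:bounded}
  The set $\W$ is compact and convex, with diameter at most $R>0$ in a
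  norm $\|\cdot\|$. For $\mu$-a.e.\ $x$, the loss
  $F(\cdot;x):\W\to[0,GR]$ is convex and $G$-Lipschitz, where $G>0$.
\end{assumption}

\begin{assumption}[Strong convexity]
  \label{ass:strong}
  For some $\lambda>0$, all $v,w\in\W$, and all $g\in\partial f(w)$, we
  have $f(v)\ge f(w)+\langle g,v-w\rangle+\frac\lambda2\|v-w\|^2$.
\end{assumption}

\begin{assumption}[Stability]
  \label{ass:stable}
  The iterates satisfy $\|w(t)-w(t+1)\|\le\kappa(t)$ for a deterministic
  sequence $\kappa$.
\end{assumption}

Finally, $\regret_n$ denotes a possibly random bound on the regret: for
each fixed $w^*\in\W$,
\begin{equation}
  \label{eqn:regret}
  \sum_{t=1}^n \big[F(w(t);x_t)-F(w^*;x_t)\big] \le \regret_n.
\end{equation}
Given $w^*$ and a lag $\tau\ge1$, we define the excess risk and the
\emph{score} of the $t$th iterate by
\[
  \Delta_t = f(w(t))-f(w^*)
  \qquad\text{and}\qquad
  Y_t = F(w(t);x_{t+\tau-1})-F(w^*;x_{t+\tau-1}).
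\]
The score $Y_t$ is $\F_{t+\tau-1}$-measurable, and
$|Y_t|\le G\|w(t)-w^*\|\le GR$.

\section{Generalization bounds for convex losses}
\label{sec:convex}

We first outline the argument. Our tail bounds come from the following
fact about a bounded random variable $Z$:
\begin{equation}
  \label{eqn:principle}
  \text{if $\E[Z\mid A]\le c$ for every event $A$ with $\P(A)\ge\delta$,
    then $\P(Z>c)<\delta$.}
\end{equation}
Indeed, the event $A=\{Z>c\}$ would otherwise violate the hypothesis. We
therefore need only compare expectations given $A$. Mixing takes us from
$\Delta_t$ to $\E[Y_t\mid\F_{t-1}]$, Lemma~\ref{lemma:conditioning} takes
us from there to $Y_t$, and Proposition~\ref{prop:shift} takes us from
the scores to the regret.

Our one tool is Pinsker's inequality. For probability densities $p,q$
with respect to $\P$, let $D(p\|q)=\E[p\log(p/q)]\ge0$ be the relative
entropy. Then, whenever $|Y|\le b$,
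\begin{equation}
  \label{eqn:pinsker}
  \E[(q-p)Y]\le b\sqrt{2D(p\|q)}.
\end{equation}
Its short standard proof is recalled in Appendix~\ref{sec:technical}.

\begin{lemma}
  \label{lemma:conditioning}
  Let $Y_t$ be any $\F_{t+\tau-1}$-measurable random variables with
  $|Y_t|\le b$. If $\P(A)\ge\delta>0$, then
  \[
    \sum_{t=1}^n \E\big[\,\E[Y_t\mid\F_{t-1}]-Y_t \;\big|\; A\,\big]
    \le b\sqrt{2n\tau\log\frac1\delta}.
  \]
\end{lemma}
\begin{proof}
  Let $p_s=\P(A\mid\F_s)/\P(A)$, the density of $\P(\cdot\mid A)$ on
  $\F_s$. Thus $\E[U\mid A]=\E[p_sU]$ for $\F_s$-measurable $U$. Put
  $h_s=\E[\log p_s\mid A]=D(p_s\|1)$, which lies in $[0,\log(1/\delta)]$
  because $p_s\le1/\delta$. For $s\le u$ we have
  $D(p_u\|p_s)=\E[\log(p_u/p_s)\mid A]=h_u-h_s$. Since $p_{t-1}$ is
  $\F_{t-1}$-measurable, Pinsker's inequality gives
  \begin{equation}
    \label{eqn:one-term}
    \E\big[\,\E[Y_t\mid\F_{t-1}]-Y_t \;\big|\; A\,\big]
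    = \E[(p_{t-1}-p_{t+\tau-1})Y_t]
    \le b\sqrt{2(h_{t+\tau-1}-h_{t-1})}.
  \end{equation}
  Sum over $t$ and apply the Cauchy--Schwarz inequality, noting that
  \begin{equation}
    \label{eqn:telescope}
    \sum_{t=1}^n (h_{t+\tau-1}-h_{t-1})
    = \sum_{s=0}^{\tau-1}(h_{n+s}-h_s) \le \tau\log\frac1\delta.
    \qedhere
  \end{equation}
\end{proof}

The next estimate involves no probability. It is the stability step
of~\cite[Proposition~2]{AD}, which we prove by increasing the lag one
unit at a time.

\begin{proposition}
  \label{prop:shift}
  Under Assumptions~\ref{ass:bounded} and~\ref{ass:stable}, the scores
  satisfy
  \[
    \sum_{t=1}^n Y_t \le
    \regret_n+(\tau-1)G\bigg(\sum_{t=1}^n\kappa(t)+2R\bigg).
  \]
\end{proposition}
\begin{proof}
  Let $g_s(w)=F(w;x_s)-F(w^*;x_s)$ and $L_k=\sum_{t=1}^n g_{t+k}(w(t))$.
  Then $L_{\tau-1}=\sum_t Y_t$, and $L_0\le\regret_n$
  by~\eqref{eqn:regret}. For each $k\ge1$,
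  \[
    L_k-L_{k-1}
    = \sum_{t=1}^{n-1}\big[g_{t+k}(w(t))-g_{t+k}(w(t+1))\big]
      + g_{n+k}(w(n))-g_k(w(1)).
  \]
  The $t$th bracket is at most $G\kappa(t)$, and the last two terms
  contribute at most $2GR$.
\end{proof}

We can now prove the main theorem, for both kinds of mixing at once.

\begin{theorem}
  \label{theorem:convex}
  Let Assumptions~\ref{ass:bounded} and~\ref{ass:stable} hold, let
  $\delta\in(0,1)$, and set $m(\tau)=\min\{\phi(\tau),\beta(\tau)/\delta\}$.
  With probability at least $1-\delta$, simultaneously for all integers
  $\tau\ge1$ and all $w^*\in\W$,
  \[
    f(\widehat w_n)-f(w^*) \le \frac{\regret_n}{n}
    + \frac{(\tau-1)G}{n}\bigg(\sum_{t=1}^n\kappa(t)+2R\bigg)
    + GR\sqrt{\frac{2\tau}{n}\log\frac1\delta} + GR\,m(\tau).
  \]
\end{theorem}
\begin{proof}
  The part of the bound that depends on $\tau$ is deterministic and tends
  to infinity with $\tau$. It therefore suffices to treat one $\tau$
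  minimizing it and one $w^*$ minimizing $f$.

  Let $\P(A)\ge\delta$. As $w(t)$ is $\F_{t-1}$-measurable, $\Delta_t$ and
  $\E[Y_t\mid\F_{t-1}]$ are the integrals of $F(w(t);\cdot)-F(w^*;\cdot)$
  against $\Pi$ and $P^{t+\tau-1}_{[t-1]}$, respectively. This function is
  at most $GR$ in absolute value, so by Definition~\ref{def:mixing},
  \begin{equation}
    \label{eqn:mixing}
    \E\big[\,\Delta_t-\E[Y_t\mid\F_{t-1}] \;\big|\; A\,\big]
    \le GR\;\E[d_{t-1}(\tau)\mid A] \le GR\,m(\tau).
  \end{equation}
  Summing over $t$ and adding Lemma~\ref{lemma:conditioning} with $b=GR$
  yields
  \[
    \E\bigg[\sum_{t=1}^n(\Delta_t-Y_t) \;\bigg|\; A\bigg]
    \le nGR\,m(\tau)+GR\sqrt{2n\tau\log\frac1\delta}.
  \]
  By~\eqref{eqn:principle}, the sum $\sum_t(\Delta_t-Y_t)$ obeys the same
  bound with probability at least $1-\delta$. Now apply
  Proposition~\ref{prop:shift}, and use
  $f(\widehat w_n)-f(w^*)\le\frac1n\sum_t\Delta_t$, which holds by
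  convexity.
\end{proof}

Since $m(\tau)\le\phi(\tau)$, Theorem~\ref{theorem:convex}
implies~\eqref{eqn:original}, with half the coefficient on the deviation
term and with $\log(1/\delta)$ in place of $\log(\tau/\delta)$. This
matches the deviation term of Ab\'el\`es et al.~\cite{ACN}. Since
$m(\tau)\le\beta(\tau)/\delta$, it also implies the $\beta$-mixing
result~\cite[Theorem~3]{AD}, which has confidence $1-2\delta$ and replaces
our last two terms by
$2GR\sqrt{(2\tau/n)\log(2\tau/\delta)}+2GR\beta(\tau)/\delta$.

As an illustration, consider geometric mixing together with the stability
rate typical of online gradient descent.

\begin{corollary}
  In the setting of Theorem~\ref{theorem:convex}, suppose that
  $\kappa(t)\le R/\sqrt t$ and $\beta(k)\le\beta_0\exp(-\beta_1k^\theta)$
  with $\beta_0,\beta_1,\theta>0$. Let
  $\tau=\lceil(\log(n/\delta)/\beta_1)^{1/\theta}\rceil$. With probability
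  at least $1-\delta$, for all $w^*\in\W$,
  \[
    f(\widehat w_n)-f(w^*) \le \frac{\regret_n}{n}
    + GR\bigg(\frac{4(\tau-1)+\sqrt{2\tau\log(1/\delta)}}{\sqrt n}
    + \frac{\beta_0}{n}\bigg).
  \]
\end{corollary}
\noindent
Here we have used $\sum_{t\le n}\kappa(t)+2R\le4R\sqrt n$ and
$m(\tau)\le\beta_0/n$.

\section{Generalization bounds for strongly convex risks}
\label{sec:strong}

When $f$ is strongly convex, an iterate with small excess risk is close to
the minimizer, and so its score is small. This self-bounding property is
the source of the fast rates in~\cite{KT,AD}. To exploit it, we need only
observe that the proof of Pinsker's inequality uses $Y$ through its second
moments alone. As Appendix~\ref{sec:technical} shows,
inequality~\eqref{eqn:pinsker} remains true under the weaker condition
\begin{equation}
  \label{eqn:moments}
  \E[pY^2]\le b^2 \qquad\text{and}\qquad \E[qY^2]\le b^2.
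\end{equation}

\begin{theorem}
  \label{theorem:strong}
  Let Assumptions~\ref{ass:bounded}, \ref{ass:strong},
  and~\ref{ass:stable} hold, let $w^*$ minimize $f$ over $\W$, and let
  $\delta$ and $m(\tau)$ be as in Theorem~\ref{theorem:convex}. With
  probability at least $1-\delta$, simultaneously for all integers
  $\tau\ge1$,
  \[
    f(\widehat w_n)-f(w^*) \le \frac{2\regret_n}{n}
    + \frac{2(\tau-1)G}{n}\bigg(\sum_{t=1}^n\kappa(t)+2R\bigg)
    + \frac{4G^2\tau}{\lambda n}\log\frac1\delta + 2GR\,m(\tau).
  \]
\end{theorem}
\begin{proof}
  Fix a minimizing $\tau$ as before. Let $\P(A)\ge\delta$, and define
  $p_s$ and $h_s$ as in Lemma~\ref{lemma:conditioning}. Strong convexity
  at the minimizer gives $\Delta_t\ge\frac\lambda2\|w(t)-w^*\|^2$, whence
  $Y_t^2\le(2G^2/\lambda)\Delta_t$. Because $\Delta_t$ is
  $\F_{t-1}$-measurable,
  $\E[p_{t-1}\Delta_t]=\E[p_{t+\tau-1}\Delta_t]=\E[\Delta_t\mid A]$. By
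  condition~\eqref{eqn:moments}, we may therefore take
  $b^2=(2G^2/\lambda)\E[\Delta_t\mid A]$ in~\eqref{eqn:one-term}. With
  $\sqrt{uv}\le(u+v)/2$, this gives
  \[
    \E\big[\,\E[Y_t\mid\F_{t-1}]-Y_t \;\big|\; A\,\big]
    \le \frac12\E[\Delta_t\mid A]
    + \frac{2G^2}{\lambda}(h_{t+\tau-1}-h_{t-1}).
  \]
  Adding~\eqref{eqn:mixing} and summing by~\eqref{eqn:telescope}, we obtain
  \[
    \E\bigg[\sum_{t=1}^n\Big(\frac12\Delta_t-Y_t\Big) \;\bigg|\; A\bigg]
    \le nGR\,m(\tau)+\frac{2G^2\tau}{\lambda}\log\frac1\delta.
  \]
  The theorem follows from~\eqref{eqn:principle},
  Proposition~\ref{prop:shift}, and convexity, after multiplying by $2/n$.
\end{proof}

Theorem~\ref{theorem:strong} implies both~\cite[Theorem~4]{AD}
and~\cite[Theorem~5]{AD}. Those results assume $n\ge3$ and $\delta<1/e$,
have failure probabilities $4\delta\log n$ and $5\delta\log n$, and in
place of our third term have at least
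$(32G^2/\lambda+12GR)(\tau/n)\log(\tau/\delta)$.

\section{Conclusions}

We have derived the high-probability bounds of Agarwal and Duchi, for
convex and strongly convex problems and for both notions of mixing, by
computing one expectation given the failure event. Pinsker's inequality
plays the role that Hoeffding's lemma has in the blocking proof. The rest
of the concentration argument becomes the telescoping
sum~\eqref{eqn:telescope}, in which the factor $\tau$ counts how many
windows contain a given time. We have not revisited the application to
linear prediction in~\cite{AD}, whose additional content is the regret and
stability analysis of a particular algorithm. Since
Lemma~\ref{lemma:conditioning} assumes nothing about the process, it may
also shorten other analyses that use blocking to handle a delay.

\appendix

\section{Technical Details}
\label{sec:technical}

\paragraph{Pinsker's inequality.}
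We prove~\eqref{eqn:pinsker} under condition~\eqref{eqn:moments}, which
covers the case $|Y|\le b$. The argument is classical and is usually
credited to Kemperman~\cite{Kemperman}. We may assume that $p=0$ wherever
$q=0$, as otherwise $D(p\|q)=\infty$, and we take all expectations over
$\{q>0\}$. By Taylor's formula, followed by Jensen's inequality for the
density $2(1-s)$ on $[0,1]$, whose mean is $1/3$,
\[
  p\log\frac pq-p+q
  = (p-q)^2\int_0^1\frac{(1-s)\,ds}{q+s(p-q)}
  \ge \frac{3(p-q)^2}{2(p+2q)}.
\]
The left side has expectation $D(p\|q)$, so the Cauchy--Schwarz inequality
gives
\[
  \big(\E[(q-p)Y]\big)^2
  \le \E\Big[\frac{p+2q}{3}\,Y^2\Big]\,
      \E\Big[\frac{3(p-q)^2}{p+2q}\Big]
  \le 2b^2D(p\|q).
\]

\paragraph{The two forms of $\phi$.}
Suppose that, as in~\cite{AD}, $\phi(k)$ denotes the supremum of
$2\dtv(\P(x_{t+k}\in\cdot\mid B),\Pi)$ over $t$ and non-null $B\in\F_t$.
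Set $F=0$ on the $\mu$-null set of Assumption~\ref{ass:bounded}. Our only
use of $d_t(k)$ is in~\eqref{eqn:mixing}, where it suffices to compute
total variation on the $\sigma$-field generated by the losses
$F(w;\cdot)$. Since $F$ is continuous in $w$ and $\W$ is separable, this
$\sigma$-field is generated by a countable algebra $\mathcal C$. For
$C\in\mathcal C$ and either choice of sign, the event
$B=\{\pm(P^{t+k}_{[t]}(C)-\Pi(C))>\phi(k)/2\}$ is null, because
conditioning on it would contradict the definition of $\phi(k)$. Taking
the supremum over $\mathcal C$ gives $d_t(k)\le\phi(k)$ almost surely, as
required.

\end{document}
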